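# A sharp sample size threshold for kernel smoothed estimation of the optimal regime in a survival context with binary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Zhan and Zhang estimate an optimal linear treatment regime by maximizing an instrumental variable Kaplan–Meier estimator. They smooth the regime with a bandwidth of order $n^{-1/3}$ and apply the method to binary covariates. We determine how many binary covariates, $p$, it can tolerate in the worst case. Suppose that the identifying and boundedness conditions hold, the nuisance functions are known or consistently estimated, and the optimal regime is linear. Without smoothing, the regret vanishes when $p=o(n)$. With smoothing, it vanishes when $n\ge p^{(3/2+\gamma)p}$ for a fixed $\gamma>0$. When $p\ll n\le p^{(3/2-\gamma)p}$, we construct populations in which the optimal regime gives every patient the better treatment, yet the smoothed estimate is, up to any fixed $\epsilon$, no better than a fair coin. The doubly robust estimator has the same threshold. The proof gives an average-case form of the weight bound of Håstad and of Alon and Vu: for a suitable distribution and linear rule on $\{0,1\}^p$, any integer-weight linear rule that agrees with it with probability above $1/2+\epsilon$ needs a weight above $p^{(1/2-\gamma)p}$. The exponent $1/2$ is optimal.

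Keywords: Time-to-event data, Instrumental variable, Optimal individualized treatment regime, Kernel smoothing, Threshold function.

## 1 Introduction

Value search methods estimate the outcome that each regime in a class would produce and select the best one (Zhang et al., 2012). For linear regimes in $p$ covariates and known bounded weights, the regret is at most of order $\sqrt{p/n}$, whatever the covariate distribution (Kitagawa and Tetenov, 2018). Jiang et al. (2017) developed the approach for the $t$-year survival probability. Xia et al. (2022) extended it to unmeasured confounding, using the instrumental variable (IV) weights of Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021).

The estimated value is a step function of the coefficients. Both survival papers therefore replace the treatment indicator by a normal distribution function, with bandwidth $c_0n^{-1/3}$ times the standard deviation of the linear score. Theorems 3.3 and 3.4 of Xia et al. (2022) state that this change is asymptotically negligible for fixed $p$. Related theory for smoothed criteria, including theory in high dimension, assumes a continuously distributed covariate (Horowitz, 1992; Wu and Wang, 2021; Feng et al., 2022). The cancer screening analysis of Xia et al. (2022), however, uses eight binary indicators and no continuous covariate. This raises the question of how far the guarantee for smoothing extends when all covariates are binary.

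The question is tied to the size of the weights in a linear rule. Every such rule on $\{0,1\}^p$ can be written with integer weights of size at most $p^{(1/2+o(1))p}$ (Muroga et al., 1961), and some rules need weights this large (Håstad, 1994; Alon and Vu, 1997). These lower bounds concern exact representation. They do not keep the regret away from zero, because a rule with small weights might err only on rare covariate patterns. Indeed, under the uniform distribution, weights of order $\sqrt p$ achieve any fixed accuracy (Servedio, 2007).

This article makes two contributions. Firstly, we show that the smoothed method has an all-or-nothing threshold at $n=p^{(3/2+o(1))p}$. Above it, the regret vanishes whenever the optimal regime is linear. Below it, the method can do essentially no better than random allocation, even with a strong randomized instrument and known nuisance functions. The threshold is far larger than the number $2^p$ of covariate patterns. Secondly, we show that the full exponent of the exact weight bound can be needed merely to beat a coin by a fixed amount. To our knowledge, no lower bound of order $p^{\Omega(p)}$ was previously available at any fixed error level.

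Section 2 describes the estimators, and Section 3 states the results. Section 4 gives the unfavourable population. Section 5 discusses the scope of the results. Proofs are in Section S1.

## 2 Methodology

Let $L\in\{0,1\}^p$ be the covariates, $A$ a binary treatment, $Z$ a binary instrument and $U$ an unmeasured confounder. The potential survival times $T^*(a)$ are positive and continuously distributed, and $T=T^*(A)$. With censoring time $C$, put $N(s)=I\{T\le\min(s,C)\}$ and $Y(s)=I\{\min(T,C)\ge s\}$. We observe $n$ independent copies of $(L,Z,A,N,Y)$. The horizon $t$ is fixed, while $p$ and the population may change with $n$. Write $S_a(s|L)=P\{T^*(a)>s|L\}$ and $S_C(s)=P(C\ge s)$.

For $\eta=(\eta_0,w)\in\mathbb R^{p+1}$, let $d_\eta(l)=I\{\eta_0+w^Tl\ge0\}$. We call $w$ the slopes. Let $\mathcal D$ be the class of these regimes and $\mathcal G$ its convex hull. A regime $g\in\mathcal G$ treats with probability $g(L)$. Its survival function and regret are

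$$S^*(s;g)=E[g(L)S_1(s|L)+\{1-g(L)\}S_0(s|L)],\qquad \mathrm{Reg}(g)=\max_{d\in\mathcal D}S^*(t;d)-S^*(t;g).$$

We say that *the optimal regime is linear* if some $d^{opt}\in\mathcal D$ maximizes $S_a(t|L)$ over $a$ almost surely.

### 2.1 Estimators of the potential survival probability

We work in the model of Xia et al. (2022).

**Assumption 1** (Independent censoring). $C\perp\{T^*(0),T^*(1),Z,L,A\}$.

**Assumption 2** (Valid instrument). $T^*(a)\perp(Z,A)\,|\,L,U$ for $a=0,1$; $Z\perp U\,|\,L$; and $0<f(Z=1|L)<1$.

**Assumption 3** (Independent compliance type). $P(A=1|Z=1,L,U)-P(A=1|Z=0,L,U)=\delta(L)\neq0$.

The weight $W_a=(2Z-1)(2a-1)I\{A=a\}/\{\delta(L)f(Z|L)\}$ has mean one given $(L,U)$. Hence $N_a=W_aN$ and $Y_a=W_aY$ satisfy

$$E\{Y_a(s)|L\}=S_C(s)S_a(s|L),\qquad E\{N_a(s)|L\}=-\int_0^sS_C(x)\,dS_a(x|L).\tag{1}$$

Given estimates $\hat N_{ia}$ and $\hat Y_{ia}$ for subject $i$, set

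$$\hat N(s;g)=\frac1n\sum_{i=1}^n\big[g(L_i)\hat N_{i1}(s)+\{1-g(L_i)\}\hat N_{i0}(s)\big],$$

and define $\hat Y(s;g)$ in the same way. The estimator is the product integral

$$\hat S^*(t;g)=\prod_{s\le t}\Big\{1-\frac{d\hat N(s;g)}{\hat Y(s;g)}\Big\}.\tag{2}$$

Taking $\hat N_{ia}=\hat W_{ia}N_i$ and $\hat Y_{ia}=\hat W_{ia}Y_i$ gives the IV Kaplan–Meier estimator of Xia et al. (2022). Their doubly robust estimator is also of the form (2), with their augmented terms evaluated at treatment $a$.

### 2.2 Smoothed value search

Let $\hat\sigma(\eta)$ be the sample standard deviation of $w^TL$, and note that $\hat\sigma(\eta)\le\|\eta\|_1$. For a bandwidth factor $h>0$, the smoothed regime is

$$\tilde d_\eta(l)=\Phi\Big\{\frac{\eta_0+w^Tl}{h\,\hat\sigma(\eta)}\Big\},$$

with $\tilde d_\eta=d_\eta$ when $\hat\sigma(\eta)=0$. Xia et al. (2022) take $h=c_0n^{-1/3}$. Both $d_\eta$ and $\tilde d_\eta$ are invariant to positive scaling of $\eta$, so we do not normalize it. The regime $\tilde d_\eta$ averages $d_\eta$ over normal shifts of the intercept, and therefore belongs to $\mathcal G$.

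We compare three estimates.

- The unsmoothed estimate $\hat d$ maximizes $\hat S^*(t;d)$ over $\mathcal D$.
- The smoothed estimate is $\hat d_h=d_{\hat\eta_h}$, where $\hat\eta_h$ is any measurable choice that maximizes $\hat S^*(t;\tilde d_\eta)$ to within $n^{-1/2}$.
- The refitted estimate $\hat d_h^+$ keeps the slopes of $\hat\eta_h$ and chooses the intercept by the unsmoothed criterion.

## 3 Asymptotic properties

The constants in the following conditions do not depend on $n$.

**Condition 1**: $S_C(t)\min_{d\in\mathcal D}S^*(t;d)\ge c_1>0$.

**Condition 2**: There are processes $N_a,Y_a$, determined by a single observation, that satisfy (1). On $[0,t]$, the supremum norms and total variations of $N_{ia}$, $Y_{ia}$ and $\hat N_{ia}$ are at most $c_2$. The processes $N_{ia}$ and $\hat N_{ia}$ are right continuous and start at zero. Finally,

$$\Delta_n=\max_a\frac1n\sum_{i=1}^n\sup_{s\le t}\big\{|\hat N_{ia}(s)-N_{ia}(s)|+|\hat Y_{ia}(s)-Y_{ia}(s)|\big\}=o_p(1).$$

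For the IV Kaplan–Meier estimator, Condition 2 holds if $|\delta f|$ and $|\hat\delta\hat f|$ are bounded away from zero and the sample mean of $|\hat\delta\hat f-\delta f|$ is $o_p(1)$. For the doubly robust estimator, it suffices in addition that the augmentation terms converge, in the sense of $\Delta_n$, to those of some nonrandom working model. With the true nuisance functions, $\Delta_n=0$.

The first theorem is a standard benchmark.

**Theorem 3.1** *Under Assumptions 1–3 and Conditions 1–2, if $p=o(n)$, then*

$$\sup_{g\in\mathcal G}|\hat S^*(t;g)-S^*(t;g)|=O_p\big(\sqrt{p/n}+\Delta_n\big).$$

*Consequently, $\mathrm{Reg}(\hat d)=O_p(\sqrt{p/n}+\Delta_n)$.*

The next theorem bounds the additional cost of smoothing.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1,*

$$\mathrm{Reg}(\hat d_h^+)\le\Phi\big\{-(p+1)^{-(p+3)/2}/h\big\}+O_p\big(\sqrt{p/n}+\Delta_n\big).$$

*If the optimal regime is linear, then $\mathrm{Reg}(\hat d_h)$ satisfies twice this bound. The bound is $o_p(1)$ if $h\to0$ and $p\log p\le(2-\gamma)\log(1/h)$ for a fixed $\gamma>0$.*

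Our main result shows that the constant 2 cannot be increased, and that the failure beyond it is essentially complete.

**Theorem 3.3** *Fix $\gamma\in(0,1/2)$, $\epsilon\in(0,1)$ and $0<s_0<s_1<1$. For all large $p$ there is a population satisfying Assumptions 1–3 and Condition 1, with a regime $d^{opt}\in\mathcal D$ such that*

$$S_a(t|L)=s_1\ \text{ if }a=d^{opt}(L),\qquad S_a(t|L)=s_0\ \text{ otherwise}.$$

*These populations have the following property. Suppose that $p\to\infty$, $p=o(n)$ and Condition 2 holds. Let $h$, which may depend on the data, satisfy $h=o_p(1)$ and $h\ge p^{-(1/2-\gamma)p}$. Then, with probability tending to one, every $d\in\mathcal D$ with the slopes of $\hat\eta_h$ satisfies*

$$S^*(t;d)\le\frac{s_0+s_1}{2}+\epsilon .$$

*In particular, this holds for $\hat d_h$ and $\hat d_h^+$.*

Allocation by a fair coin has value $(s_0+s_1)/2$. On the same data, the value of the unsmoothed estimate tends to $s_1$. For the recommended bandwidth, the two theorems give the following threshold.

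**Corollary 3.1** *Let $h=c_0n^{-1/3}$ and fix $\gamma\in(0,1)$. Suppose that $p=o(n)$ and that Assumptions 1–3 and Conditions 1–2 hold.*

*(1) If $n\ge p^{(3/2+\gamma)p}$, then $\mathrm{Reg}(\hat d_h)=o_p(1)$ along every sequence of populations whose optimal regime is linear.*

*(2) If $n\le p^{(3/2-\gamma)p}$, then for every $\epsilon>0$ and $0<s_0<s_1<1$ there is such a sequence, with optimal value $s_1$, along which $P\{S^*(t;\hat d_h)\le(s_0+s_1)/2+\epsilon\}\to1$.*

Thus the method tolerates about $\tfrac23\log n/\log\log n$ binary covariates in the worst case. Ordinary tuning does not remove the problem. The theory in Xia et al. (2022) requires $nh\to\infty$ and $nh^4\to0$, and Theorem 3.3 covers every such $h$ when $p\ll n\le p^{(1/2-\gamma)p}$.

The construction also gives a statement that involves no estimator.

**Theorem 3.4** *Fix $\gamma\in(0,1/2)$ and $\epsilon\in(0,1)$. For all large $p$ there are a distribution of $L$ on $\{0,1\}^p$ and a rule $d^{opt}\in\mathcal D$ such that*

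$$P\{d_\eta(L)=d^{opt}(L)\}\le\tfrac12+\epsilon$$

*for every $\eta$ whose slopes are integers of absolute value at most $p^{(1/2-\gamma)p}$.*

The exponent is optimal, since integer weights of size $p^{(1/2+o(1))p}$ represent every rule in $\mathcal D$ exactly.

## 4 Construction of the population

Let $e_j$ denote the $j$th unit vector. For a real random variable $V$, let $Q(V;u)=\sup_xP(x\le V\le x+u)$ be its concentration function. The population is built from the following random vector.

**Proposition 4.1** *Fix $\gamma\in(0,1/2)$ and $\zeta\in(0,1)$, and put $\rho=p^{-(1/2-\gamma)p}$. There is an integer $M$ such that, for all large $p$, there are disjoint sets $\mathcal I,\mathcal J\subset\{1,\dots,p\}$ of size $M$, a random vector $X\in\{0,1\}^p$ and a vector $w^*\in\mathbb R^p$ with these properties.*

*(1) Almost surely $w^{*T}X=0$. For $j\in\mathcal I$, $w_j^*=1$ and $P(X_j=1)\le1/8$.*

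*(2) If $w\in\mathbb R^p$ and $u>0$ satisfy $Q(w^TX;u)\ge\zeta$, then all but at most $\zeta M$ indices $j\in\mathcal I$ satisfy*

$$|w_j|\le14u+\rho\max_{i\in\mathcal J}|w_i|.$$

The better treatment will be signalled by one coordinate in $\mathcal I$, added to the background $X$. To read the signal, a regime must make $w^TX$ concentrate at the scale of its slopes on $\mathcal I$. By property (2), it then needs a slope on $\mathcal J$ that is about $1/\rho$ times larger. That slope inflates the bandwidth, and the kernel erases the signal.

**Example 4.1** Take $\zeta\le1/32$ in Proposition 4.1. Let $J$ and $J'$ be uniform on $\mathcal I$ and $\mathcal J$, independent of $X$. Let $(X^\circ,J^\circ)$ have the law of $(X,J)$ given $X_J=0$, an event of probability at least $1/2$. With an independent fair coin $B\in\{0,1\}$, generate

$$L=\begin{cases}X^\circ+Be_{J^\circ}&\text{with probability }1-6\zeta,\\ Be_J&\text{with probability }5\zeta,\\ e_{J'}&\text{with probability }\zeta.\end{cases}$$

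Put $d^{opt}(l)=I\{w^{*T}l\ge1/2\}$. In the first two groups, $d^{opt}(L)=B$.

Let $Z$ and $U$ be independent fair coins, independent of $L$, and let

$$P(A=1|Z,L,U)=(1+4Z+2U)/8 .$$

Given $(L,U)$, and independently of $(Z,A)$, let $T^*(a)$ be exponential with rate $(1+U)\lambda_1$ if $a=d^{opt}(L)$ and rate $(1+U)\lambda_0$ otherwise. Here $\lambda_j$ solves $(e^{-\lambda_jt}+e^{-2\lambda_jt})/2=s_j$. Let $C$ be uniform on $[0,2t]$ and independent of everything else. Assumptions 1–3 hold with $\delta=f=1/2$, and Condition 1 holds with $c_1=s_0/2$.

The treatment mechanism plays no role in the failure. Setting $A=Z$ gives the same result for the smoothed inverse propensity score estimator of Jiang et al. (2017).

## 5 Discussion

With binary covariates, smoothing at the usual bandwidth raises the worst-case sample size from at most order $p$ to $p^{(3/2+o(1))p}$. This does not depend on scaling by the standard deviation. The proofs apply equally when $\hat\sigma(\eta)$ is replaced by $\|\eta\|_2$, which amounts to a fixed bandwidth on the unit sphere.

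The positive results suggest a safeguard. One can compute $\hat d_h^+$ over a grid of bandwidths reaching down to $(p+1)^{-(p+3)/2}/\log n$, and choose among the results by the unsmoothed criterion. By Theorems 3.1 and 3.2, the regret then vanishes when $p=o(n)$. At the smallest bandwidths, however, the computational benefit of smoothing may be lost.

Our lower bound is a worst-case asymptotic statement with large constants. It does not show that the screening analysis of Xia et al. (2022), with $p=8$, is affected. We have also not determined the behaviour inside the window $n=p^{(3/2+o(1))p}$.

## S1 Proofs of the main results

We use four published results, in which $c$ denotes an absolute constant.

- **Alon and Vu (1997).** As $m\to\infty$, there are invertible $m\times m$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $m^{(1/2+o(1))m}$.
- **Sauer (1972).** A subset of $\{0,1\}^m$ with more than $\sum_{i<k}\binom mi$ elements takes all $2^k$ values on some set of $k$ coordinates.
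- **Kolmogorov–Rogozin inequality (Rogozin, 1961).** For independent $V_i$ and $u>0$, we have $Q(\sum_iV_i;u)\le c\,[\sum_i\{1-Q(V_i;u)\}]^{-1/2}$.
- **VC inequality (Vershynin, 2018, Section 8.3).** Over a class of events of VC dimension $v\ge1$, the expected largest difference between empirical and true probabilities is at most $c\sqrt{v/n}$.

**Proof of Theorem 3.1:** By (1), the population versions of $\hat Y$ and $\hat N$ are $\bar Y(s;g)=S_C(s)S^*(s;g)$ and $\bar N(s;g)=-\int_0^sS_C\,dS^*(\cdot\,;g)$. Let $\alpha_n$ be the supremum of $|\hat N-\bar N|+|\hat Y-\bar Y|$ over $s\le t$ and $g\in\mathcal G$. By convexity we may restrict $g$ to $\mathcal D$. Replacing $\hat N_{ia},\hat Y_{ia}$ by $N_{ia},Y_{ia}$ changes $\alpha_n$ by at most $2\Delta_n$.

Each of $N_a,Y_a$ is a difference of two nondecreasing processes $\phi$ with values in $[0,2c_2]$. For an independent $V$, uniform on $[0,2c_2]$, we have $\phi(s)=2c_2P\{V<\phi(s)\,|\,\phi\}$. The events $\{V<\phi(s)\}$ are nested in $s$, and halfspaces have VC dimension at most $p+1$. So the events $\{d(L)=a,\ V<\phi(s)\}$ have VC dimension $O(p)$. The VC inequality and Jensen's inequality give $\alpha_n=O_p(\sqrt{p/n}+\Delta_n)$.

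Suppose that $\alpha_n\le c_1/2$. Put $\hat\Lambda=\int d\hat N/\hat Y$ and $\Lambda=\int d\bar N/\bar Y=-\log S^*$. Then $\hat\Lambda$ has variation at most $2c_2/c_1$, and

$$\hat\Lambda-\Lambda=\int(\hat Y^{-1}-\bar Y^{-1})\,d\hat N+\int\bar Y^{-1}\,d(\hat N-\bar N).$$

The first term is $O(\alpha_n)$. So is the second, by integration by parts, since $\bar Y^{-1}$ is monotone and at most $1/c_1$. The Duhamel identity (Gill and Johansen, 1990) gives

$$\hat S^*(t;g)-S^*(t;g)=-\int_0^t\hat S^*(s-;g)\,\frac{S^*(t;g)}{S^*(s;g)}\,d(\hat\Lambda-\Lambda)(s).$$

The supremum and variation of the integrand are bounded in terms of $c_2/c_1$. Another integration by parts bounds the right side by $O(\alpha_n)$, uniformly in $g$. The regret of $\hat d$ is at most twice this uniform error. ∎

**Proof of Theorem 3.2:** Let $d$ be a best regime in $\mathcal D$. We use the argument of Muroga et al. (1961). Consider the polyhedron

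$$\big\{\eta:\{2d(l)-1\}(\eta_0+w^Tl)\ge1\text{ for all }l\in\{0,1\}^p\big\}.$$

It is nonempty, as one sees by raising the intercept of $d$ slightly and rescaling. It contains no line, so it has a vertex $\eta$. This vertex solves a nonsingular system with entries in $\{0,\pm1\}$. Cramer's rule and Hadamard's inequality bound its coordinates by $(p+1)^{(p+1)/2}$. Hence $\hat\sigma(\eta)\le(p+1)^{(p+3)/2}$, and

$$\max_l|\tilde d_\eta(l)-d(l)|\le\phi_n:=\Phi\{-(p+1)^{-(p+3)/2}/h\}.$$

By Theorem 3.1, $\mathrm{Reg}(\tilde d_{\hat\eta_h})\le\phi_n+O_p(\sqrt{p/n}+\Delta_n)$.

The regime $\tilde d_{\hat\eta_h}$ is an average of linear regimes with the slopes of $\hat\eta_h$. One of them therefore satisfies the same bound. Applying Theorem 3.1 again gives the claim for $\hat d_h^+$.

If the optimal regime is linear, then $\mathrm{Reg}(g)=E\{|S_1(t|L)-S_0(t|L)|\,|g(L)-d^{opt}(L)|\}$. The claim for $\hat d_h$ follows from the pointwise inequality $|d_\eta-d^{opt}|\le2|\tilde d_\eta-d^{opt}|$.

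Finally, $\tfrac12(p+3)\log(p+1)=\tfrac12p\log p+O(1+\log p)$. So the stated restriction on $p$ implies $h(p+1)^{(p+3)/2}\to0$, and thus $\phi_n\to0$. ∎

To prove Proposition 4.1, we first introduce two lemmas. The first is the known $\ell_1$ property of expander matrices (Berinde et al., 2008), together with a count of binary digits.

**Lemma S1** *For every $\gamma>0$ there is $\kappa>0$ such that, for all large $m$, there is a binary matrix $H$ with $m$ columns, eight ones per column and row sums $D_j\ge1$, satisfying $\sum_j\lceil\log_2(D_j+1)\rceil\le\gamma m$. Moreover, if at most $\kappa m$ coordinates of $y\in\mathbb R^m$ exceed $u$ in absolute value, then*

$$\|y\|_1\le3mu+\|Hy\|_1/4.\tag{3}$$

**Proof of Lemma S1:** Choose $\beta\in(0,1)$ with $16\beta\{1+\log_2(1+1/\beta)\}\le\gamma$, and put $\kappa=\beta^2/(1024e)$. Take eight groups of $b=\lceil\beta m\rceil$ rows. In each column, independently place a one in a uniformly chosen row of each group. The mean row sum is at most $1/\beta$, so concavity gives the digit bound for $m\ge1/\beta$. Delete the zero rows.

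If $k$ given columns meet fewer than $6k$ rows, then at least $2k$ of their $8k$ choices repeat an earlier choice. The probability that this happens for some $k\le\kappa m$ columns is at most

$$\sum_{1\le k\le\kappa m}(em/k)^k\,2^{8k}(k/b)^{2k}\le\sum_{k\ge1}4^{-k}<1 .$$

Fix a matrix for which it does not happen.

Let $y'$ have at most $\kappa m$ nonzero coordinates, listed in decreasing absolute value. Let $n_i$ count the rows met by the $i$th listed column and by no earlier one. The triangle inequality in each row gives $\|Hy'\|_1\ge\sum_i(2n_i-8)|y_i'|$. Since $\sum_{i\le k}(2n_i-8)\ge4k$, summation by parts gives $\|Hy'\|_1\ge4\|y'\|_1$.

Now write $y=y'+y''$, where $y'$ holds the coordinates exceeding $u$. Then $4\|y'\|_1\le\|Hy\|_1+8\|y''\|_1$ and $\|y''\|_1\le mu$, which proves (3). ∎

The second lemma is the main step. It enforces a very large ratio between two weights, and continues to do so when a fixed fraction of the constraints is ignored. Its use of Sauer's lemma to embed arbitrary binary vectors in a structured set is similar to that of Ajtai (1998).

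**Lemma S2** *For every $\gamma\in(0,1/2)$ there is $\epsilon_0\in(0,1/2)$ such that the following holds for all large $m$. There are a number $\chi$ with $|\chi|\ge m^{(1/2-\gamma)m}$ and a random binary vector $X$ with at most $(1+\gamma)m$ coordinates, two of which are called input and output, such that:*

*(1) some $w^*$ with $w^*_{\rm in}=1$ and $w^*_{\rm out}=\chi$ satisfies $w^{*T}X=0$ almost surely;*

*(2) if $u>0$ and $Q(w^TX;u)>1-\epsilon_0$, then $|w_{\rm in}-w_{\rm out}/\chi|\le m^3u$.*

**Proof of Lemma S2:** *Step 1: an exact system.* Take an Alon–Vu matrix $\Gamma$. Permute its rows and columns so that $(\Gamma^{-1})_{11}$ is an entry of largest absolute value, and put $\chi=-(\Gamma^{-1})_{11}$. Let $R=(e_1,\Gamma)$, with columns $R_0,\dots,R_m$. For $v=(v_0,\dots,v_m)$, write $r=Rv$. Then $v_1-\chi v_0=(\Gamma^{-1}r)_1$, so

$$|v_0-v_1/\chi|\le\|r\|_1.\tag{4}$$

The input is $v_0$ and the output is $v_1$.

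Apply Lemma S1 with $\gamma/13$ to obtain $H$ and $\kappa$. Each vector $\sigma_i=HR_i$ lies in the box $\Sigma=\prod_j\{0,\dots,D_j\}$. Elements of $\Sigma$ have $\ell_1$ norm at most $8m$ and are described by at most $\gamma m/13$ binary digits.

*Step 2: encoding the box.* Put $m'=4\lceil\gamma m/13\rceil$. Apply Lemma S1 with $1/8$ and length $m'$ to obtain $H'$ and $\kappa'$. The map $y\mapsto H'y$ takes at most $2^{m'/8}$ values on $\{0,1\}^{m'}$. Some fibre therefore has at least $2^{7m'/8}$ elements.

Fix $y^0$ in this fibre and put $F=\mathrm{diag}(1-2y^0)$. The map $y\mapsto F(y-y^0)$ flips the coordinates at which $y^0$ equals one. It sends the fibre to a set $\mathcal F$ of binary vectors in the subspace $\mathcal V=\ker(H'F)$.

Since $\sum_{i<m'/4}\binom{m'}i\le2^{0.82m'}<|\mathcal F|$, Sauer's lemma gives $m'/4$ coordinates on which $\mathcal F$ takes all values. Use these coordinates to hold the binary digits of an element of $\Sigma$. Reading the digits is a linear map $\Pi$ on $\mathbb R^{m'}$. Each place value is at most $m$, so $\|\Pi y\|_1\le m\|y\|_1$. For every $\sigma\in\Sigma$, choose $y(\sigma)\in\mathcal F$ with $\Pi y(\sigma)=\sigma$.

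*Step 3: correcting the nonlinearity.* Let $\mathcal W$ be the span of the vectors

$$y(a+b)-y(a)-y(b),\qquad a,\ b,\ a+b\in\Sigma .$$

Choose a basis among them, given by at most $m'$ pairs $(a_j,b_j)$. Induction on $\|\sigma\|_1$ gives

$$y(\sigma)\equiv\sum_j\sigma(j)\,y(e_j)\pmod{\mathcal W},\tag{5}$$

where $\sigma(j)$ is the $j$th entry of $\sigma$. For each basis pair, introduce three weights $z_j,z_j',z_j''$. The full vector $w=(v,z,z',z'')$ has at most $m+1+3m'\le(1+\gamma)m$ coordinates. Define

$$r'=\sum_{i=0}^mv_i\,y(\sigma_i)+\sum_j\big\{z_j\,y(a_j+b_j)+z_j'\,y(a_j)+z_j''\,y(b_j)\big\}.$$

For every $w$ we have $r'\in\mathcal V$ and

$$\Pi r'=Hr+\sum_j\big\{(z_j+z_j')a_j+(z_j+z_j'')b_j\big\}.\tag{6}$$

*Step 4: the random vector.* Let $\xi_j$ be independent fair coins in $\{0,1\}$. Define $X$ by letting the linear form $w^TX$ be each of the following with probability $1/5$:

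- zero;
- a uniformly chosen coordinate of $r$;
- a uniformly chosen coordinate of $r'$;
- $\sum_j\xi_j(z_j+z_j')$;
- $\sum_j\xi_j(z_j+z_j'')$.

All these forms have coefficients in $\{0,1\}$.

To prove (1), take $v$ with $v_0=1$ and $Rv=0$. Then $v_1=\chi$ and $\sum_iv_i\sigma_i=0$. By (5), $\sum_iv_iy(\sigma_i)\in\mathcal W$. We can therefore choose $z$ so that $r'=0$ when $z'=z''=-z$. All five forms then vanish.

To prove (2), put $\epsilon_0=\min(\kappa,\kappa',1/2)/5$. Suppose an interval of length $u$ contains $w^TX$ with probability above $1-\epsilon_0$. It must contain zero. Hence at most $\kappa m$ coordinates of $r$, and at most $\kappa'm'$ coordinates of $r'$, exceed $u$ in absolute value.

We also have $|z_j+z_j'|\le u$ for every $j$. Otherwise, flipping $\xi_j$ shows that the fourth form misses the interval at least half the time. Likewise $|z_j+z_j''|\le u$.

Applying (3) to $Fr'\in\ker H'$ gives $\|r'\|_1\le3m'u$. By (6), $\|Hr\|_1\le3mm'u+16mm'u$. Applying (3) to $r$ now gives $\|r\|_1\le3mu+5mm'u\le m^3u$ for large $m$. Inequality (4) completes the proof. ∎

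**Proof of Proposition 4.1:** Lemma S2 needs concentration close to one, whereas the proposition assumes only concentration $\zeta$. We close this gap by running many checks at once. Variables are replicated, as in Papadimitriou and Yannakakis (1991), and the copies of Lemma S2 are linked by polynomial evaluation, as in Reed and Solomon (1960).

Put $\gamma'=\gamma/3$, and take $\epsilon_0$ from Lemma S2 with parameter $\gamma'$. With $c$ the Kolmogorov–Rogozin constant, choose a positive integer $K$ such that

$$32/\mu+2c(\epsilon_0\mu)^{-1/2}<\zeta\quad\text{whenever }\mu>K/16.\tag{7}$$

Set

$$k=\lceil K/\gamma'\rceil,\qquad q=k-K,\qquad m=\Big\lfloor\frac{p}{k(1+2\gamma')}\Big\rfloor,\qquad \ell=\lceil4\log_2m\rceil .$$

The integers $K,k,q$ do not depend on $p$. Let $\chi$ be given by Lemma S2 for this $m$. Since $q\ge(1-\gamma')k$ and $(1-\gamma')(1/2-\gamma')/(1+2\gamma')>1/2-\gamma$, we have $|\chi|^{-q}\le\rho$ for large $p$.

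*Step 1: a system of short equations.* We construct a system in which each equation says that two or three distinct variables sum to zero.

The three equations $a+a'=0$, $a+a''=0$ and $a'+a''+a^+=0$ force $a^+=2a$. Starting from a variable $\lambda$, use $\ell$ such doublings to reach a variable $\theta_0$. Introduce further variables $\theta_1,\dots,\theta_q$. By repeatedly defining a new variable as minus an earlier one, or minus the sum of two distinct earlier ones, obtain distinct variables equal to

$$x_b=\sum_{i=0}^{q-1}b^i\theta_i,\qquad y_b=\sum_{i=0}^{q-1}b^i\theta_{i+1},\qquad b=1,\dots,k.\tag{8}$$

This last part of the system does not depend on $p$. The whole system has $O(\log m)$ variables, each in a bounded number of equations. It has an exact solution with $\lambda=1$, $\theta_i=2^\ell\chi^i$ and $y_b=\chi x_b$.

*Step 2: checks.* Give each variable $2M$ coordinates, of which $M$ are called its copies and $M$ its opposites. A check $\tau$ consists of a set of coordinates, a random binary vector $X_\tau$ supported on that set, and a rate $\omega_\tau$. There are three types.

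(a) For each copy $j$ and opposite $j'$ of the same variable, $X_\tau$ is a fair coin times $e_j+e_{j'}$. The rate is $1/(16M)$.

(b) Each equation has $K+1$ checks. Each uses one copy of every variable in the equation, and $X_\tau$ is a fair coin times the sum of their unit vectors. The rate is $1/16$.

(c) For each $b\le k$, $X_\tau$ is the vector of Lemma S2. Its input is a copy of $x_b$, its output is a copy of $y_b$, and its remaining coordinates belong to no other check. The rate is $1/16$.

Choose the constant $M\ge K/\zeta$ large enough that we can use each copy in at most one check of type (b) or (c). The construction uses at most $k(1+\gamma')m+O(\log m)\le p$ coordinates. Unused coordinates of $X$ are set to zero.

Call two distinct checks neighbours if they share a coordinate. The total rate at any coordinate is at most $1/8$. Each check has at most three shared coordinates, so its neighbours have total rate at most $3/8$.

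Propose each check independently with probability $\omega_\tau$. Keep a proposed check if none of its neighbours is proposed. Let $X$ be the sum of independent draws of $X_\tau$ over the kept checks. These checks use disjoint coordinates, so $X$ is binary, and $P(X_j=1)\le1/8$.

Define $w^*$ by giving each copy the value of its variable in the exact solution, and each opposite the negative of that value. On the $b$th check of type (c), use $x_b$ times the vector in Lemma S2(1). The two assignments agree because $y_b=\chi x_b$. Then $w^{*T}X=0$. Let $\mathcal I$ be the copies of $\lambda$ and $\mathcal J$ the opposites of $\theta_q$. This proves (1).

*Step 3: few checks are violated.* Suppose that $Q(w^TX;u)\ge\zeta$. Call $\tau$ violated if $Q(w^TX_\tau;u)\le1-\epsilon_0$. If a check of type (a) or (b) is not violated, the sum of its weights has absolute value at most $u$.

Let $\mu$ be the total rate of the violated checks, and let $\nu$ be the number of them that are kept. Then $E\nu\ge\mu/2$. The indicators of keeping two neighbours have nonpositive covariance. For distinct checks $\tau,\tau'$ that are not neighbours, the covariance is at most

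$$\omega_\tau\omega_{\tau'}\Big\{1-\prod_{\tau''}(1-\omega_{\tau''})\Big\}\le\omega_\tau\omega_{\tau'}\sum_{\tau''}\omega_{\tau''},$$

where $\tau''$ ranges over their common neighbours. Summing over $\tau'$ gives at most $(3/8)^2\omega_\tau$. Thus $\mathrm{Var}(\nu)\le2\mu$.

If $\mu>0$, Chebyshev's inequality gives $P(\nu<\mu/4)\le32/\mu$. Apply the Kolmogorov–Rogozin inequality conditionally on the set of kept checks. This gives

$$Q(w^TX;u)\le32/\mu+2c(\epsilon_0\mu)^{-1/2}.$$

By (7), $16\mu\le K$.

*Step 4: recovering an approximate solution.* For each variable $a$, choose an opposite $j'$ that lies in the fewest violated checks, and put $\hat a=-w_{j'}$. Call a copy $j$ of $a$ bad if the check on $\{j,j'\}$ is violated. Every other copy satisfies $|w_j-\hat a|\le u$.

By the choice of $j'$, the total number of bad copies is at most $1/M$ times the number of violated checks of type (a). Hence the bad copies and the violated checks of types (b) and (c) number at most $16\mu\le K$ together. It follows that all but at most $K$ checks of types (b) and (c) are unviolated and contain no bad copy.

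Every equation has one such check, so the hatted variables satisfy every equation to within $4u$. One doubling therefore has error at most $12u$, and

$$|\hat\lambda|\le12u+2^{-\ell}|\hat\theta_0|.\tag{9}$$

Similarly, the hatted variables satisfy (8) to within $O(u)$. Here and below, the implied constants do not depend on $p$, $w$ or $u$.

For at least $q=k-K$ values of $b$, Lemma S2(2) gives $|\hat x_b-\hat y_b/\chi|\le(m^3+2)u$. So the polynomial

$$b\longmapsto\sum_{i=0}^{q-1}(\hat\theta_i-\hat\theta_{i+1}/\chi)\,b^i$$

is $O(m^3u)$ at $q$ distinct integers in $[1,k]$. By Lagrange interpolation, all its coefficients are $O(m^3u)$. Multiplying the $i$th coefficient by $\chi^{-i}$ and summing gives $|\hat\theta_0-\chi^{-q}\hat\theta_q|=O(m^3u)$.

Since $2^\ell\ge m^4$, inequality (9) yields $|\hat\lambda|\le13u+\rho|\hat\theta_q|$ for large $p$. Finally, $|\hat\theta_q|\le\max_{i\in\mathcal J}|w_i|$, and all but at most $K\le\zeta M$ copies of $\lambda$ are within $u$ of $\hat\lambda$. This proves (2). ∎

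**Proof of Theorems 3.3 and 3.4:** Use Example 4.1 with $\zeta=\epsilon/32$, applying Proposition 4.1 with $\gamma/2$ in place of $\gamma$. Thus $\rho=p^{-(1/2-\gamma/2)p}$. For $g\in\mathcal G$, define

$$G(g)=E[\{2d^{opt}(L)-1\}\{2g(L)-1\}].$$

Then

$$S^*(t;g)=\frac{s_0+s_1}2+\frac{s_1-s_0}2\,G(g),\tag{10}$$

and a regime $d\in\mathcal D$ agrees with $d^{opt}$ with probability $\{1+G(d)\}/2$. The three groups in Example 4.1 give

$$G(g)=(1-6\zeta)\,E\{g(X^\circ+e_{J^\circ})-g(X^\circ)\}+5\zeta\,E\{g(e_J)-g(0)\}+\zeta\,G_3(g),\tag{11}$$

where $|G_3(g)|\le1$.

Write $\|w\|_{\mathcal J}=\max_{i\in\mathcal J}|w_i|$. Call $w$ *unbalanced* if all but at most $\zeta M$ indices $j\in\mathcal I$ satisfy $|w_j|\le2\rho\|w\|_{\mathcal J}$. Otherwise call it *balanced*.

*Step 1: balanced slopes have low true value.* Let $w$ be balanced, and let $u^*$ be the $(\lfloor\zeta M\rfloor+1)$th largest of the $|w_j|$, $j\in\mathcal I$. Then $u^*>2\rho\|w\|_{\mathcal J}$. With $u=u^*/28$, more than $\zeta M$ indices satisfy

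$$|w_j|\ge u^*>14u+\rho\|w\|_{\mathcal J}.$$

Proposition 4.1(2) therefore gives $Q(w^TX;u)<\zeta$. Hence $Q(w^TX;u^*)\le28\zeta$.

Adding $e_J$ changes the decision of $d_\eta$ only if $w^TX$ lies in an interval of length $|w_J|$ determined by $\eta$ and $J$. Since $J$ is independent of $X$ and $P(|w_J|>u^*)\le\zeta$, this has probability at most $29\zeta$. Conditioning on $X_J=0$ at most doubles it. By (11),

$$G(d_\eta)\le64\zeta\quad\text{for balanced }w\text{ and every intercept}.\tag{12}$$

*Step 2: integer slopes.* Suppose that $w$ is unbalanced and has integer entries bounded by $p^{(1/2-\gamma)p}$. For large $p$ we have $2\rho\|w\|_{\mathcal J}<1$, so all but at most $\zeta M$ slopes on $\mathcal I$ are zero. The index $J$ hits the exceptional set with probability at most $\zeta$, and $J^\circ$ with probability at most $2\zeta$. By (11), $G(d_\eta)\le3\zeta$. Together with (12), this proves Theorem 3.4.

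*Step 3: unbalanced slopes have low smoothed value.* Each of the $M+1$ patterns $0$ and $e_i$, $i\in\mathcal J$, has probability at least $\zeta/M$. With probability tending to one, all have sample frequency at least $\zeta/(2M)$. The sample variance of $w^TL$ is at least $w_i^2$ times the product of the frequencies of $0$ and $e_i$. On this event,

$$\hat\sigma(\eta)\ge\frac{\zeta}{2M}\,\|w\|_{\mathcal J}\quad\text{for every }\eta .$$

Since $\Phi$ is 1-Lipschitz, any index $j$ with $|w_j|\le2\rho\|w\|_{\mathcal J}$ satisfies, for all $l$ with $l_j=0$,

$$|\tilde d_\eta(l+e_j)-\tilde d_\eta(l)|\le\frac{4M\rho}{\zeta h}\le\frac{4M}{\zeta}\,p^{-\gamma p/2}=o(1).$$

If $\hat\sigma(\eta)=0$, then $w_j=0$ and the difference vanishes. As in Step 2, we obtain $G(\tilde d_\eta)\le3\zeta+o(1)$, uniformly over all $\eta$ with unbalanced slopes.

*Step 4: the smoothed maximizer is balanced.* Let $\eta^\circ$ have score $\sum_{j\in\mathcal I}l_j-1/2$. The regime $d_{\eta^\circ}$ is nondecreasing in each coordinate, so the first term in (11) is nonnegative. The second term equals $5\zeta$. Thus $G(d_{\eta^\circ})\ge4\zeta$.

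This score has absolute value at least $1/2$, and $\hat\sigma(\eta^\circ)\le M+1$. Since $h=o_p(1)$, it follows that $G(\tilde d_{\eta^\circ})\ge4\zeta-o_p(1)$. Theorem 3.1 is uniform over $\mathcal G$, so it also covers data-dependent $h$. Together with (10), it gives

$$G(\tilde d_{\hat\eta_h})\ge4\zeta-o_p(1).$$

By Step 3, the slopes of $\hat\eta_h$ are balanced with probability tending to one. Equations (10) and (12) then bound the value of every linear regime with these slopes by $(s_0+s_1)/2+32\zeta$. This proves Theorem 3.3. ∎

**Proof of Corollary 3.1:** Here $\log(1/h)=\tfrac13\log n+O(1)$. In case (1), $\limsup p\log p/\log(1/h)\le3/(3/2+\gamma)<2$, so Theorem 3.2 applies. In case (2), $p\to\infty$ and $h\ge p^{-(1/2-\gamma/4)p}$ for large $p$, so Theorem 3.3 applies with $\gamma/4$ in place of $\gamma$. ∎
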